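# GAUSS–LEGENDRE RULES VIA MATÉRN PROCESSES: EVERY OTHER ORDER, BUT NOT EVERY ORDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether Gauss–Legendre quadrature is exact Bayesian inference under a prior of the kind used in practice. For every Matérn prior of smoothness $\nu\ge 3/2$ we construct one equivalent Gaussian measure under which all Gauss–Legendre rules of even order are posterior means, and another that does the same for odd orders. The posterior variances are positive and give asymptotically exact credible intervals under the original prior. The two families cannot be combined: no kernel whose reproducing kernel Hilbert space is a Sobolev space $H^s$, $s\ge2$, reproduces the rules of all large orders.

***Index Terms*—** Bayesian quadrature, Gauss–Legendre quadrature, Matérn kernel, equivalence of Gaussian measures

## 1. INTRODUCTION

Bayesian quadrature (BQ) [1, 2, 3] models an integrand as a Gaussian process and returns a posterior distribution for its integral. A programme that goes back to Diaconis [1] is to find the priors whose posterior means are classical rules. Such a prior shows what a rule assumes and supplies it with error bars.

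Karvonen and Särkkä [4], extending [5], obtained every Gaussian rule from a polynomial kernel. As they point out, the posterior variance is then zero. The Bayes–Sard method [6] gives a positive variance, but uses an improper prior that changes with the number of nodes. Gaussian rules also arise as limits when an analytic kernel becomes flat [7, 8]. See [3] for a recent survey. None of these results says whether a user who holds one fixed, finitely smooth prior can be led to Gaussian rules as the number of nodes grows.

This article answers that question for the Gauss–Legendre rules and the Matérn priors with $\nu\ge3/2$. We allow the prior to be replaced by an equivalent Gaussian measure, which has exactly the same almost sure properties. Theorem 2 shows that all rules of one parity then become exact posterior means. Theorem 3 shows that all rules together cannot, even if the Sobolev norm is replaced by an arbitrary equivalent Hilbert norm.

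Stein [9] proved that predictors computed from an equivalent measure are asymptotically efficient; see also [10]. Our results concern the converse. The Gauss–Legendre weights are asymptotically efficient (Lemma 6), and the converse holds along each parity class but fails along the whole sequence.

Several ideas are borrowed. The proof of Theorem 3 starts from the identity, used in [4], between the posterior variance and the quadrature error of the kernel mean. It then adapts Wiener's principle that a function with non-negative Fourier coefficients is controlled by its behaviour near one point [11]. The phase function formula for the Gaussian weights appears in Bremer [12], and the approximate aliasing of Gaussian rules was studied in [13, 14].

## 2. GAUSSIAN AND BAYESIAN QUADRATURE

Let $\Omega=[-1,1]$ and $\mathrm d\mu=\frac12\mathrm dx$. We write $H^s$ for the Sobolev space on $\Omega$ and $\|\cdot\|_s$ for the Sobolev norm on $\Omega$ or $\mathbb R$. Standard embedding and interpolation theorems [15] are used freely.

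### 2.1. Gauss–Legendre quadrature

Let $X_n$ be the set of roots of the Legendre polynomial $P_n$. The Gauss–Legendre rule of order $n$ and its error functional are

$$G_nf=\sum_{x\in X_n}\frac{f(x)}{(1-x^2)P_n'(x)^2},\qquad E_n=\mu-G_n .$$

The weights are positive, and $E_n$ annihilates polynomials of degree at most $2n-1$.

### 2.2. Bayesian quadrature

Let $k$ be a continuous positive-definite kernel with reproducing kernel Hilbert space (RKHS) $\mathcal H(k)$ and kernel mean $k_\mu=\int k(\cdot,x)\,\mathrm d\mu(x)\in\mathcal H(k)$. Under the prior $\mathrm{GP}(0,k)$, the posterior mean of $\mu(f)$ given $f|_{X_n}$ is a quadrature rule. We denote the posterior variance by $V_n$.

**Definition 1.** The kernel $k$ *reproduces* $G_n$ if this posterior mean is $G_nf$.

The representer of $E_n$ in $\mathcal H(k)$ is $g_n(x)=E_nk(x,\cdot)$. By the normal equations, $k$ reproduces $G_n$ if and only if

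$$g_n(x)=0\quad\text{for all }x\in X_n. \tag{1}$$

The worst-case error $e_n=\|g_n\|_{\mathcal H(k)}$ is the prior standard deviation of $E_nf$. Since $V_n$ is the squared distance from $g_n$ to the span of $k(\cdot,x)$, $x\in X_n$,

$$e_n^2-V_n=\min\{\|u\|_{\mathcal H(k)}^2: u=g_n\text{ on }X_n\}. \tag{2}$$

If (1) holds, then

$$V_n=e_n^2=\mu(g_n)=E_nk_\mu . \tag{3}$$

When $\mathcal H(k)=H^s$ as sets, the two norms are equivalent, and the usual lower bound for $n$-point rules [16] gives $V_n\ge cn^{-2s}$.

### 2.3. Matérn priors and equivalence

A Matérn kernel of smoothness $\nu$ is $k(x,x')=\Phi(x-x')$, where

$$\hat\Phi(\xi)=a(b^2+\xi^2)^{-s},\qquad s=\nu+\tfrac12,\quad a,b>0 .$$

Here $\hat\Phi(\xi)=\int\Phi(x)e^{i\xi x}\mathrm dx$. Its RKHS is $H^s$.

By the Feldman–Hájek theorem [17], $\mathrm{GP}(0,\tilde k)$ and $\mathrm{GP}(0,k)$ are *equivalent* (mutually absolutely continuous) if and only if

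$$\tilde k(x,x')=\langle (I+S)k(\cdot,x),k(\cdot,x')\rangle_{\mathcal H(k)}, \tag{4}$$

where $S$ is self-adjoint and Hilbert–Schmidt, and $I+S$ is positive and invertible. The two RKHSs are then equal as sets. The total variation distance between the measures tends to zero with $\|S\|_{\mathrm{HS}}$.

## 3. GAUSS–LEGENDRE RULES VIA MATÉRN PROCESSES

The following two theorems are our main results.

**Theorem 2.** *Let $k$ be a Matérn kernel with $\nu\ge3/2$, and let $\mathcal N$ be either the even or the odd positive integers. There is a continuous positive-definite kernel $\tilde k$ such that*

*(a) $\tilde k$ reproduces $G_n$ for every $n\in\mathcal N$;*

*(b) $\mathrm{GP}(0,\tilde k)$ is equivalent to $\mathrm{GP}(0,k)$;*

*(c) its posterior variances $\tilde V_n$ are positive, and $\tilde V_n/V_n\to1$ and $\tilde V_n/e_n^2\to1$ along $\mathcal N$, where $V_n$ and $e_n$ refer to $k$.*

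*Any finite set of orders may be added in (a). If instead (a) is required only for $n\ge n_1$, the total variation distance between the priors can be made to tend to zero as $n_1\to\infty$.*

By (c), $(\mu(f)-G_nf)/\tilde V_n^{1/2}$ converges along $\mathcal N$ to a standard normal law under the original Matérn prior. The credible intervals therefore have asymptotically exact coverage.

**Theorem 3.** *Let $s\ge2$ and let $k$ be any kernel with $\mathcal H(k)=H^s$. Then $k$ fails to reproduce $G_n$ for infinitely many $n$. In particular, Theorem 2 is false if $\mathcal N$ is replaced by a set containing all large integers.*

Theorem 3 also excludes non-Gaussian priors with $\mathbb E\|f\|_\infty^2<\infty$ and such a covariance kernel. Indeed, if $G_nf$ is the posterior mean, then $E_nf$ is uncorrelated with the data, which is (1).

## 4. COMPARISON WITH A TRAPEZOIDAL RULE

Put $N=2n+1$, $x=\cos\theta$ and $r(\theta)=\min(\theta,\pi-\theta)$. The *transform* of a function $f$ on $\Omega$ is

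$$F(\theta)=\tfrac12f(\cos\theta)\sin\theta\quad(0\le\theta\le\pi),$$

extended by zero to $\mathbb R$. Thus $\mu(f)=\int F$, and we apply $G_n$ and $E_n$ to $f$ and $F$ interchangeably. Estimates are for large $n$, and constants implied by $\lesssim$ do not depend on $n$ or on summation indices.

### 4.1. The phase function

Let $Q_n$ be the Legendre function of the second kind on $(-1,1)$. We use the classical representation [18, Chapter 3]

$$P_n(\cos\theta)-\frac{2i}{\pi}Q_n(\cos\theta)=\frac{\Gamma(n+1)}{\Gamma(n+\frac32)}\sqrt{\frac{2}{\pi\sin\theta}}\;e^{i(N\theta/2-\pi/4)}A_n(\theta),$$

where $A_n={}_2F_1(\frac12,\frac12;n+\frac32;w)$ and $w=(1-i\cot\theta)/2$. Define

$$\Psi_n(\theta)=N\theta+\frac\pi2+2\arg A_n(\theta).$$

Euler's integral gives $A_n=\mathbb E(1-Yw)^{-1/2}$ with $Y\sim\mathrm{Beta}(\frac12,n+1)$. Here $\operatorname{Re}(1-Yw)\ge\frac12$ and $\mathbb EY^j\le C_jn^{-j}$. Hence $|\arg A_n|<\pi/4$, and $|A_n|$ is bounded below on $r\ge1/n$. Differentiation under the expectation gives

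$$\big|\partial_\theta^j(\Psi_n-N\theta-\tfrac\pi2)\big|\le \frac{C_j}{nr^{j+1}}\qquad(j\ge0,\ r\ge1/n). \tag{5}$$

The Wronskian identity $P_nQ_n'-P_n'Q_n=(1-x^2)^{-1}$ shows that $\Psi_n'>0$, and that the Gaussian weight at a node $\cos\theta$ is $\pi\sin\theta/\Psi_n'(\theta)$. The nodes correspond to the solutions $\theta_j$ of $\Psi_n(\theta_j)=2\pi j$, $1\le j\le n$, so

$$G_nF=\sum_j\frac{2\pi}{\Psi_n'(\theta_j)}F(\theta_j).$$

For $F\in C^1$ with compact support in $(0,\pi)$, Poisson summation in the variable $\Psi_n$ yields

$$E_nF=-\sum_{q\ne0}\int Fe^{iq\Psi_n}\,\mathrm d\theta. \tag{6}$$

Dropping the term $2\arg A_n$ gives the trapezoidal rule $T_nF=\frac{2\pi}N\sum_{j\in\mathbb Z}F(\phi_j)$ on the grid $\phi_j=(2\pi j-\pi/2)/N$. Its error is

$$D_nF=\int F-T_nF=-\sum_{q\neq0}i^q\hat F(qN). \tag{7}$$

We have $|\theta_j-\phi_j|<\pi/(2N)$, and $|\theta_j-\phi_j|\lesssim n^{-2}r(\theta_j)^{-1}$ by (5).

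### 4.2. Cutting off the endpoints

Fix $0<\eta<1/2$ and put $\rho=n^{\eta-1}$. Let $0\le\chi\le1$ be smooth, with $\chi=0$ for $r\le\rho$, $\chi=1$ for $r\ge2\rho$, and $|\partial_\theta^j\chi|\le C_j\rho^{-j}$. Call a quantity *negligible* if it is $O((|q|n)^{-m})$ for every $m$, with $q=1$ when no $q$ is present.

For $q\neq0$ and $|\xi|\le N/2$, the phase $q\Psi_n+\xi\theta$ has derivative at least $|q|N/3$ in modulus on the support of $\chi$. By (5), each integration by parts gains a factor $(|q|n\rho)^{-1}$. The same is true of the linear phase in (7). Hence

$$E_n(\chi e^{i\xi\theta})\text{ and }D_n(\chi e^{i\xi\theta})\text{ are negligible, uniformly in }|\xi|\le N/2. \tag{8}$$

The transform of a fixed polynomial $p$ is a trigonometric polynomial on $[0,\pi]$. So $E_n((1-\chi)p)=-E_n(\chi p)$ is negligible. Taking $p=1$ shows that both $\mu$ and $G_n$ give the function $1-\chi$ on $\Omega$ a value $O(\rho^2)$. Since the weights are positive,

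$$|E_n((1-\chi)F)|\lesssim\rho^{\beta+1}\quad\text{if }|F|\le r^\beta\text{ on }[0,\pi],\ \beta\ge1. \tag{9}$$

**Lemma 4.** *Let $\sigma\ge2$ and $\beta\ge1$. If a transform $F$ lies in $H^\sigma(\mathbb R)$ and $|F|\le Kr^\beta$ on $[0,\pi]$, then*

$$|E_nF-D_nF|\lesssim K\rho^{\beta+1}+n^{-\sigma-1/2-\eta/2}\|F\|_\sigma .$$

*Proof.* Both errors of $(1-\chi)F$ are $O(K\rho^{\beta+1})$, by (9) and by direct summation. Write $F=F_0+F_1$, where $F_0$ contains the frequencies $|\xi|\le N/2$. Both errors of $\chi F_0$ are negligible multiples of $\|F\|_0$, by (8).

The remaining function $H=\chi F_1$ satisfies $\|H^{(l)}\|_0\lesssim n^{l-\sigma}\|F\|_\sigma$ for $l=0,1,2$. Let $J_j$ be the interval of length $2\pi/N$ centred at $\phi_j$, and put $h_j=\sup_{J_j}(|H|+|H'|/n)$. The Sobolev inequality on each $J_j$ gives $\sum_j h_j^2\lesssim n^{1-2\sigma}\|F\|_\sigma^2$. Comparing nodes and weights by (5), we get

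$$|G_nH-T_nH|\lesssim\frac1n\sum_{r(\phi_j)\ge\rho/2}\frac{h_j}{nr(\phi_j)} .$$

The sum of $(nr(\phi_j))^{-2}$ over these indices is $O(n^{-\eta})$, so the Cauchy–Schwarz inequality completes the proof. □

**Lemma 5.** *Let $f\in H^t$ with $t>1/2$. Let $p$ be the Hermite interpolant to the derivatives of $f$ of order less than $t-\frac12$ at $\pm1$, and let $F$ be the transform of $f-p$. Then $|F|\lesssim r^\beta\|f\|_t$ for $1\le\beta<2t$. If $2\le\sigma\le t$ and $\sigma\notin\mathbb Z+\frac12$, then $\|F\|_\sigma\lesssim\|f\|_t$ and*

$$\sum_{n\ge1}N^{2\sigma}|E_nf|^2\lesssim\|f\|_t^2 . \tag{10}$$

*Proof.* The first bound follows from $H^t\subset C^{t-1/2-\varepsilon}$ and $1-|x|\asymp r^2$.

The map $f\mapsto f(\cos\theta)\sin\theta$ is bounded from $H^\sigma$ to $H^\sigma(0,\pi)$, by the chain rule for integer $\sigma$ and by interpolation in general. By the first bound, the derivatives of $F$ of order less than $\sigma-\frac12$ vanish at $0$ and $\pi$. Extension by zero is therefore bounded.

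Parseval's identity gives $\sum_nN^{2\sigma}|\hat F(qN)|^2\lesssim|q|^{-2\sigma}\|F\|_\sigma^2$. Sum the square roots over $q$ in (7). Then apply Lemma 4 with $\beta$ and $\eta$ chosen so that $(1-\eta)(\beta+1)>\sigma+\frac12$. This proves (10), since $p$ affects only finitely many terms. □

By (10) for integer $\sigma=t$ and interpolation, $e_n\lesssim n^{-s}$ whenever $\mathcal H(k)=H^s$ and $s\ge2$. Together with the lower bound of Section 2.2, this gives

$$V_n\asymp e_n^2\asymp n^{-2s}. \tag{11}$$

## 5. CONSTRUCTION OF THE PRIOR

We first show that a Matérn kernel nearly satisfies (1). We then remove the residuals, for all $n\in\mathcal N$ at once, by a symmetric perturbation.

### 5.1. The residual

**Lemma 6.** *Let $k$ be a Matérn kernel with $s\ge2$, and let $s\le\sigma<s+\frac12$. There are $u_n\in H^\sigma$ with $u_n=g_n$ on $X_n$ and $\|u_n\|_\sigma\lesssim n^{-2s}$. In particular, $e_n^2/V_n=1+O(n^{-2s})$.*

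*Proof.* Regard $E_n$ as a signed measure, so that $g_n=\Phi*E_n$, and regard $\chi$ and $\Psi_n$ as functions of $x$.

*Endpoints.* The $H^\sigma$ norm of $\Phi*((1-\chi)E_n)$ is at most a constant times the norm of $(1-\chi)E_n$ as a functional on $H^{2s-\sigma}$. Choose $\beta$ with $2s-1<\beta<2(2s-\sigma)$. By the first part of Lemma 5 and Section 4.2, that norm is $O(\rho^{\beta+1})$. This is $O(n^{-2s})$ if $\eta$ is small.

*Interior.* By (6),
$$\Phi*(\chi E_n)=-\tfrac12\sum_{q\ne0}\Phi*(\chi e^{iq\Psi_n}).$$
Use a dyadic partition of unity to split $\chi$ into pieces $\chi_d$. Each is supported in an interval $I_d$ whose length and distance from $\{\pm1\}$ are comparable to $d$, and $|\partial_x^j\chi_d|\le C_jd^{-j}$. There are boundedly many pieces for each dyadic $d$ with $\rho^2\lesssim d\le1$. On a proportionally larger interval $I_d^*$ of the same type, (5) gives

$$|\partial_x\Psi_n|\asymp nd^{-1/2},\qquad|\partial_x^j\Psi_n|\le C_jnd^{1/2-j}\quad(j\ge1).$$

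Fix $q$ and one piece, and put $h=\chi_de^{iq\Psi_n}$. Let $\Lambda=c|q|nd^{-1/2}$, with $c$ so small that $|q\,\partial_x\Psi_n|\ge4\Lambda$ on $I_d^*$. Note that $\Lambda d\gtrsim|q|n^\eta$, while $\Lambda$ and $1/d$ are bounded by powers of $|q|n$.

Write $\Phi=\Phi_0+\Phi_1$, where $\hat\Phi_0(\xi)=\hat\Phi(\xi)\vartheta(\xi/\Lambda)$ and $\vartheta\in C_c^\infty(-2,2)$ equals one on $[-1,1]$. Integration by parts shows that $\hat h$ is negligible on $|\xi|\le2\Lambda$. So $\Phi_0*h$ is negligible in $H^\sigma$.

Next, $\Phi_1(v)=\Lambda^{1-2s}K(\Lambda v)$, where $|\partial^j\hat K(\xi)|\le C_j(1+|\xi|)^{-2s-j}$ uniformly in $\Lambda$. Thus $K$ is bounded, and $K$ and all its derivatives decay rapidly on $|v|\ge1$. Let $\chi_d^*$ be a cutoff at scale $d$, supported in $I_d^*$ and equal to one within distance $c'd$ of $I_d$. Then $(1-\chi_d^*)(\Phi_1*h)$ is also negligible in $H^\sigma$.

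Since $e^{iq\Psi_n}=1$ on $X_n$, the remaining term $\chi_d^*(\Phi_1*h)$ agrees on $X_n$ with

$$b(x)=\chi_d^*(x)\int\Phi_1(v)\,\chi_d(x-v)\,e^{iq(\Psi_n(x-v)-\Psi_n(x))}\,\mathrm dv .$$

The $j$th derivative of the exponent with respect to $x$ is $O(\Lambda|v|d^{-j})$. Therefore $|\partial^jb|\le C_j\Lambda^{-2s}d^{-j}$, and

$$\|b\|_\sigma\lesssim\Lambda^{-2s}d^{1/2-\sigma}\asymp(|q|n)^{-2s}d^{s+1/2-\sigma}.$$

This is summable over $q$ and dyadic $d$. We obtain $u_n$ from $g_n$ by making these replacements and taking the real part. The last assertion follows from (2) and (11). □

### 5.2. Removing the residual

Below, $H^\sigma\otimes H^\sigma$ is the Hilbert tensor product.

**Lemma 7.** *Let $\sigma\ge9/4$ with $\sigma\notin\mathbb Z+\frac12$, and let $\mathcal N$ be a parity class. There are $n_0$ and $C$ with the following property. For all $u_n\in H^\sigma$ ($n\in\mathcal N$, $n\ge n_0$) with $\sum N^{2\sigma}\|u_n\|_\sigma^2<\infty$, there is a symmetric $\kappa\in H^\sigma\otimes H^\sigma$ such that*

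$$E_n\kappa(x,\cdot)=u_n(x)\ \ (x\in X_n),\qquad\|\kappa\|^2\le C\sum N^{2\sigma}\|u_n\|_\sigma^2 .$$

*Proof.* In this proof we label rules by $N$ instead of $n$. The labels $L,M,N$ range over $\mathcal M=\{2n+1:n\in\mathcal N,\ n\ge n_0\}$, which lies in one coset of $4\mathbb Z$. Terms $o(1)$ refer to $n_0\to\infty$. Put

$$\mathbf Ef=(L^\sigma E_Lf)_{L\in\mathcal M},\qquad\mathbf DF=(L^\sigma D_LF)_{L\in\mathcal M}.$$

By (10), $\mathbf E\colon H^\sigma\to\ell^2$ is bounded. For functions supported in a fixed compact subinterval of $(-1,1)$, the norms of $f$ and $F$ are equivalent. On such functions $\mathbf E-\mathbf D$ has norm $o(1)$, by Lemma 4 with $\beta$ large.

We use the variable $y=\theta-\pi/2$, also for Fourier transforms. The sign $\epsilon=(-1)^{n+1}$ is constant on $\mathcal N$. The $N$th trapezoidal grid is $\{y:e^{iNy}=\epsilon\}$, and for even $F$ formula (7) reads $D_NF=-2\sum_{q\ge1}\epsilon^q\hat F(qN)$.

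*Step 1: windowed cosines.* Choose an even $\omega\ge0$ in $C_c^\infty(-\frac\pi2,\frac\pi2)$ with $\sum_j\omega(y+j\pi/2)=2/\pi$. A mollified multiple of the indicator of $[-\frac\pi4,\frac\pi4]$ will do. Exponentials with frequencies in one coset of $4\mathbb Z$ are orthonormal in $L^2(\omega\,\mathrm dy)$. Consequently,

$$\big\|[\hat\omega(\alpha-\alpha')]_{\alpha,\alpha'}\big\|\le1 \tag{12}$$

whenever each of $\alpha,\alpha'$ ranges over a subset of such a coset.

Put $h_\lambda(y)=-\epsilon\,\omega(y)\cos\lambda y$. Then

$$D_Lh_\lambda=\sum_{q\ge1}\epsilon^{q-1}\big[\hat\omega(qL-\lambda)+\hat\omega(qL+\lambda)\big].$$

For $0\le\lambda\le M$, the mean value theorem and the rapid decay of $\hat\omega$ give

$$\frac{L^\sigma}{M^\sigma}D_Lh_\lambda=\sum_{q\ge1}\frac{\epsilon^{q-1}}{q^\sigma}\left[\Big(\frac\lambda M\Big)^\sigma\hat\omega(qL-\lambda)+O\Big(\frac{1}{M(1+|qL-\lambda|)^2}\Big)\right]. \tag{13}$$

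For any assignment $\lambda=\lambda_M\in[0,M]$, the error terms form a matrix of Hilbert–Schmidt norm $O(n_0^{-1/2})$.

*Step 2: a right inverse.* The map $R_0c=\sum_Mc_MM^{-\sigma}h_M$ is bounded from $\ell^2$ to $H^\sigma$, uniformly in $n_0$. With $\lambda_M=M$, the main term for $q=1$ in (13) is the identity. By (12),

$$\|\mathbf DR_0-I\|\le\zeta(\sigma)-1+o(1),$$

where $\zeta$ is the Riemann zeta function and $\zeta(\sigma)\le\zeta(9/4)<1.47$. For large $n_0$, the operator $R=R_0(\mathbf ER_0)^{-1}$ is therefore a bounded right inverse of $\mathbf E$.

*Step 3: functions that vanish on a grid.* Fix $N$. For $M>N$, let $j=j(M)$ be the integer nearest to $M/N$. For $c\in\ell^2$ supported on $M>N$, put

$$Z_Nc=\sum_{M>N}c_MM^{-\sigma}\big(h_M-\epsilon^jh_{|M-jN|}\big).$$

This function vanishes on the $N$th grid.

Group the indices $M$ by the value of $j$ and the sign of $M-jN$. Within a group, the frequencies $\lambda_M=|M-jN|$ are distinct and lie in one coset of $4\mathbb Z$. The ratio $\lambda_M/M$ is at most $1/(2j+1)$ if $M\ge jN$, where $j\ge1$. It is at most $1/(2j-1)$ if $M<jN$, where $j\ge2$.

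The subtracted terms in a group define a map into $H^\sigma$ of norm $O(j^{-\sigma})$, so $Z_N$ is uniformly bounded. Apply (12) and (13) within each group, and the Cauchy–Schwarz inequality across groups. This gives

$$\|\mathbf DZ_Nc-c\|\le\Big[\zeta(\sigma)-1+\zeta(\sigma)\Big(2\sum_{j\ge1}(2j+1)^{-2\sigma}\Big)^{1/2}+o(1)\Big]\|c\|.$$

For $\sigma\ge9/4$ the sum over $j$ is less than $0.0082$. The bracket is thus at most $0.47+1.47\cdot0.13+o(1)<0.67$.

*Step 4: from the grid to the Gaussian nodes.* Write $Z=Z_Nc$. Vanishing on the grid means that $\hat Z(\xi)=-\sum_{q\ne0}\epsilon^q\hat Z(\xi+qN)$. Using this for $|\xi|\le N/2$ gives $\|Z^{(l)}\|_0\lesssim N^{l-\sigma}\|c\|$ for $l=0,1,2$.

The Gaussian nodes in the support of $\omega$ are within $O(N^{-2})$ of the grid. As in Lemma 4, the sum of $|Z|^2$ over these nodes is $O(N^{-1-2\sigma}\|c\|^2)$. Remove these values by subtracting disjoint bumps of width comparable to $1/N$. The squared $H^\sigma$ norm of the correction is at most $CN^{2\sigma-1}$ times that sum, which is $O(N^{-2}\|c\|^2)$.

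For large $n_0$ we thus have uniformly bounded linear maps $Z_N^\circ$ with

$$Z_N^\circ c=0\text{ on }X_N,\qquad\|\mathbf EZ_N^\circ c-c\|\le0.68\,\|c\|. \tag{14}$$

*Step 5: symmetry.* Let $\mathbf c=(c_{NM})_{M>N}$ be a strictly upper triangular Hilbert–Schmidt matrix with rows $c_N$. Put

$$v_N=N^\sigma u_N+Z_N^\circ c_N,\qquad C_{NM}=(\mathbf Ev_N)_M .$$

Then $\mathbf C=\mathbf B+\mathbf c+\mathcal P\mathbf c$. Here $B_{NM}=N^\sigma(\mathbf Eu_N)_M$ is Hilbert–Schmidt by (10), and $\mathcal P$ is linear with $\|\mathcal P\mathbf c\|_{\mathrm{HS}}\le0.68\|\mathbf c\|_{\mathrm{HS}}$ by (14).

The map $\mathcal A\mathbf C=(C_{NM}-C_{MN})_{M>N}$ has norm $\sqrt2$ on Hilbert–Schmidt matrices, and $\mathcal A\mathbf c=\mathbf c$. So $\mathbf C$ is symmetric exactly when

$$\mathbf c+\mathcal A\mathcal P\mathbf c=-\mathcal A\mathbf B .$$

Since $0.68\sqrt2<1$, a Neumann series solves this equation, with $\|\mathbf c\|_{\mathrm{HS}}\lesssim\|\mathbf B\|_{\mathrm{HS}}$.

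Finally, let $f_N$ be the image under $R$ of the $N$th unit vector, and define

$$\kappa=\sum_N(v_N\otimes f_N+f_N\otimes v_N)-\sum_{N,M}C_{NM}\,f_N\otimes f_M .$$

Because $R$ is bounded, the sums converge and $\kappa$ satisfies the norm bound. It is symmetric because $\mathbf C$ is. Applying $N^\sigma E_N$ in the second variable gives $v_N$, which equals $N^\sigma u_N$ on $X_N$. □

### 5.3. Proof of Theorem 2

Choose $\sigma\in[s+\frac14,s+\frac12)$ outside $\mathbb Z+\frac12$. The functions $u_n$ of Lemma 6 satisfy

$$\sum N^{2\sigma}\|u_n\|_\sigma^2\lesssim\sum n^{2\sigma-4s}<\infty .$$

Apply Lemma 7 with data $-u_n$ for $n\ge n_1$ and zero for $n_0\le n<n_1$. Since $H^\sigma$ embeds in $\mathcal H(k)$, the kernel $k+\kappa$ has the form (4), and $\|S\|_{\mathrm{HS}}\to0$ as $n_1\to\infty$. For large $n_1$ it is therefore positive-definite and defines an equivalent measure. It satisfies (1) for all $n\in\mathcal N$ with $n\ge n_1$. This proves the assertion on total variation.

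We treat the orders $n=n_1-1,\dots,1$ in turn, regardless of parity. If $k'$ is the current kernel, let $\ell_n$ be the polynomial of degree less than $n$ that interpolates $E_nk'(x,\cdot)$ on $X_n$. Put

$$p_n=P_n^2/\mu(P_n^2)-\ell_n .$$

Then $E_np_n=1$ and $p_n=-\ell_n$ on $X_n$, so $k'+p_n\otimes p_n$ satisfies (1) at order $n$. Higher orders are undisturbed, because $E_mp_n=0$ for $m>n$. Each step adds a positive operator of rank one to $S$. The final kernel $\tilde k$ thus satisfies (a) and (b), and reproduces every order below the arbitrarily large $n_1$.

For (c), let $\tilde S$ be the final operator. For $n\in\mathcal N$, equation (3) gives

$$\tilde V_n=\langle(I+\tilde S)g_n,g_n\rangle_{\mathcal H(k)}>0 .$$

Polynomials are dense in $\mathcal H(k)$, and each is eventually annihilated by $E_n$. Hence $g_n/e_n\to0$ weakly. As $\tilde S$ is compact, $\tilde V_n/e_n^2\to1$, and Lemma 6 then gives $\tilde V_n/V_n\to1$. □

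## 6. THE OBSTRUCTION

Suppose that a kernel with RKHS $H^s$ reproduces all rules of large order. By (3) and (11), the function $k_\mu\in H^s$ then has positive errors $E_nk_\mu\asymp n^{-2s}$. Theorem 3 therefore follows from the next result, with $t=s$ and $z=2s$.

**Theorem 8.** *Let $t\ge2$ and $4\le z<2t+1$. There is no $f\in H^t$ such that $cn^{-z}\le E_nf\le Cn^{-z}$ for some $c,C>0$ and all large $n$.*

*Proof.* Suppose that $f$ exists. Odd functions are integrated exactly, so we may take $f$ even. After subtracting the polynomial of Lemma 5, its transform satisfies

$$F\in H^2(\mathbb R),\qquad F(\pi-\theta)=F(\theta),\qquad|F|\lesssim r^\beta$$

for some $\beta>z-1$. Choose $\eta$ so small that $(1-\eta)(\beta+1)\ge z+\delta$, where $\delta=\eta/2$. Then $\beta\ge z-1+\delta$, and Lemma 4 gives

$$D_nF=E_nf+O(n^{-\sigma-1/2-\delta})\quad\text{if }F\in H^\sigma,\ 2\le\sigma\le z-\tfrac12 . \tag{15}$$

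*Step 1: an identity between scales.* Fix $\psi\ge0$ in $C_c^\infty(1,4)$ with $\psi=1$ on $[\frac32,3]$. For $R\ge1$ define

$$F_R(\theta)=\frac1{2\pi}\int\psi(\xi/R)\hat F(\xi)e^{-i\xi\theta}\mathrm d\xi,\qquad S_R(\theta)=\sum_n\psi(N/R)\,(D_nF)\,e^{-iN\theta}.$$

The function $F_R$ is the convolution of $F$ with a Schwartz function at scale $1/R$. Since $|F|\lesssim r^\beta$,

$$|F_R(\theta)|\lesssim R^{-\beta}\big(1+R\operatorname{dist}(\theta,[0,\pi])\big)^{-2}\quad\text{for }\theta\notin(0,\pi). \tag{16}$$

By the symmetry of $F$, (7) becomes $D_nF=-2\sum_{q\ge1}i^q\hat F(qN)$. Poisson summation over the odd integers $N$ gives

$$\sum_N\psi(N/R)\hat F(qN)e^{-iN\theta}=\frac\pi q\sum_{j\in\mathbb Z}(-1)^jF_{qR}\Big(\frac{\theta+\pi j}q\Big).$$

We estimate the terms with $j<0$ or $j\ge q$ by (16). For $0\le\theta\le\pi$, the result is

$$-\frac{S_R(\theta)}{2\pi}=iF_R(\theta)+\sum_{q\ge2}\frac{i^q}q\sum_{j=0}^{q-1}(-1)^jF_{qR}\Big(\frac{\theta+\pi j}q\Big)+O\Big(\frac{R^{-\beta}}{(1+Rr(\theta))^2}\Big). \tag{17}$$

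We shall twice use the following fact, which is proved by iterating its second inequality. Suppose that $a>0$, $\tau\le\tau'$ and $a(\zeta(\tau)-1)<1$, and that for $R\ge1$

$$0\le m(R)\le CR^{-\tau},\qquad m(R)\le a\sum_{q\ge2}m(qR)+CR^{-\tau'}. \tag{18}$$

Then $m(R)\lesssim R^{-\tau'}$.

*Step 2: regularity of $F$.* Suppose that $F\in H^\sigma$ with $2\le\sigma<z-\frac12$. Then $m_2(R)=\|F_R\|_{L^2(0,\pi)}\lesssim R^{-\sigma}$. By (15) and orthogonality,

$$\|S_R\|_{L^2(0,\pi)}\lesssim R^{-\tau'},\qquad\tau'=\min(\sigma+\delta,\ z-\tfrac12).$$

By Jensen's inequality, the $q$th term of (17) has $L^2(0,\pi)$ norm at most $m_2(qR)$. The error term has norm $O(R^{-\beta-1/2})$. So (18) holds with $a=1$ and $\tau=\sigma$. Since $\zeta(2)<2$, we get $m_2(R)\lesssim R^{-\tau'}$.

By (16) the same bound holds in $L^2(\mathbb R)$. As $F$ is real, it follows that $F\in H^{\sigma'}$ for every $\sigma'<\tau'$. Starting at $\sigma=2$ and repeating finitely often, we reach $\sigma=z-\frac12-\frac\delta2$. Hence

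$$m_\infty(R):=\sup_{[0,\pi]}|F_R|\lesssim R^{1-z+\delta/2},\qquad D_nF=E_nf+O(n^{-z-\delta/2}).$$

*Step 3: positivity.* Put $W(R)=\sum_n\psi(N/R)E_nf$ and $\varepsilon_R=R^{1-z-\delta/2}$. Since $E_nf\ge0$ for large $n$,

$$|S_R(\theta)|\le W(R)+O(\varepsilon_R),\qquad S_R(0)=W(R)+O(\varepsilon_R).$$

At $\theta=0$, the term $F_R(0)$ in (17) is $O(\varepsilon_R)$ by (16). Therefore

$$\frac{W(R)}{2\pi}\le\sum_{q\ge2}m_\infty(qR)+O(\varepsilon_R). \tag{19}$$

Using (17) at a general $\theta$, and then (19), we find

$$m_\infty(R)\le\frac{W(R)}{2\pi}+\sum_{q\ge2}m_\infty(qR)+O(\varepsilon_R)\le2\sum_{q\ge2}m_\infty(qR)+O(\varepsilon_R).$$

This is (18) with $a=2$ and $\tau=z-1-\frac\delta2>\frac52$, and $2(\zeta(\frac52)-1)<0.7$. So $m_\infty(R)\lesssim\varepsilon_R$, and (19) gives $W(R)\lesssim R^{1-z-\delta/2}$. But the assumed lower bound on $E_nf$ gives $W(R)\gtrsim R^{1-z}$, a contradiction. □

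## 7. CONCLUSIONS AND DISCUSSION

For $\nu\ge3/2$, the Gauss–Legendre rules of either parity are exact posterior means under one proper prior equivalent to the Matérn prior. This covers the common practice of doubling the order. The posterior variance is asymptotically the squared Matérn worst-case error of the rule, so it can be approximated without computing the modified kernel.

No kernel with that Sobolev RKHS reproduces all orders. Theorem 8 also restricts what other priors can do. If one reproduces all orders with $V_n\asymp n^{-2s}$ and $s\ge\frac52$, then its kernel mean lies outside $H^t$ for every $t>s-\frac12$. It must be half a derivative rougher than its convergence rate suggests.

Theorem 2 concerns the weights at the Gaussian nodes and does not assert that these nodes are optimal. Three questions remain open:

— The range $\nu<3/2$ is not covered. Both proofs use smoothness to dominate the terms $q\ge2$ of the aliasing series.

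— Similar results may hold for Jacobi weights, which also have a non-oscillatory phase function.

— Theorem 3 relies on (3), which need not hold when a flat prior is placed on a fixed polynomial space. We do not know whether such an improper Sobolev prior can reproduce all orders.
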